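\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{la}{Lemma}[section]
\newtheorem{thm}[la]{Theorem}
\newtheorem{cor}[la]{Corollary}
\newtheorem{den}{Definition}
\newtheorem{example}{Example}

\def\real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\supp{\operatorname{supp}}
\def\proof{\noindent{\bf Proof.\quad}}
\def\qed{\hspace*{\fill}\vrule height6pt width4pt depth0pt\medskip}

\title{Decoding Signed Real Statuses from Arbitrary Disjunct Matrices in Multi-Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\bf Abstract
\end{center}
Chang, Chen, Guo and Huang proved that a $d$-sparse vector with entries in a finite set $D\subset\real$ can be decoded from any $q$-ary additive $(w,2d)$-disjunct $t\times n$ matrix in time $O(|D|tn^{d+1})$, when $w$ is large enough in terms of $D$. We remove $D$ from this theorem and $d$ from its exponent. Every $q$-ary additive $(1,2d-1)$-disjunct matrix, and every conventional $d$-disjunct matrix, identifies all $d$-sparse real vectors, and a deterministic decoder needs $n^{O(q^2\log^2t\,\log(qt)\log n)}$ arithmetic operations. For fixed $q$ and $t\le n^{O(1)}$ this is quasi-polynomial, however large $d$ is. A second decoder, preferable for small $d$, needs $O(q\log(qt)\,tn^{\lfloor d/2\rfloor+1})$ operations. Examples show that the disjunctness parameters cannot be lowered in general, and that $\ell_1$ minimization can fail on these matrices.

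\section{Introduction}

In multi-group testing \cite{CCGH}, each of $n$ items has an unknown real status, and at most $d$ statuses are nonzero. A test takes between $0$ and $q-1$ copies of every item and reports their total status. Thus $t$ nonadaptive tests form a {\it $q$-ary} matrix $A=[a_{ij}]\in\{0,\dots,q-1\}^{t\times n}$, and the decoder has to compute a $d$-sparse vector $x$ from $v=Ax$. Negative statuses model inhibitors. They are the main source of difficulty, since a test with outcome zero may contain nonzero items that cancel.

Chang, Chen, Guo and Huang based their strategies on the following matrices.

\begin{den}[\cite{CCGH}]
A $q$-ary matrix is additive $(w,K)$-disjunct if, for every column $k$ and every set $J$ of at most $K$ other columns, some row $i$ satisfies $a_{ik}>w\sum_{j\in J}a_{ij}$.
\end{den}

For $q=2$ and $w\ge1$ these are the conventional $K$-disjunct matrices of Kautz and Singleton \cite{KS}. The main result of \cite{CCGH}, Theorem 3.2 there, concerns a known finite set $D$ of statuses that contains both signs. It says that {\it every} additive $(w,2d)$-disjunct matrix can be decoded in time $O(|D|tn^{d+1})$, provided that $w$ is at least a certain number $w_D$. This number satisfies
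\begin{equation}\label{wD}
w_D\ \ge\ \frac{\max D-\min D}{\min\{c\in D:c>0\}}\ >\ 1 .
\end{equation}
Their decoder searches through all possible sets of negative items. We ask whether disjunctness alone permits a much smaller search, and whether $D$ has to be known at all.

\subsection*{Motivation and related work}

Any $d$-disjunct matrix can be decoded in time $O(tn)$ in classical group testing. For signed vectors, the fast decoders that we know of rely on further properties of the matrix, such as small inner products between columns \cite{DE,LV} or expansion \cite{BGIKS}. Those properties give a nonzero item many tests that are free of the other nonzero items. Disjunctness promises a single such test, and the decoder does not know which one it is. Example~\ref{ex3} shows that the difference matters: $\ell_1$ minimization can fail on a binary matrix that meets the hypothesis of \cite{CCGH}.

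For finite $D$, the meet-in-the-middle method \cite{HS} applies to any matrix and examines about $(n|D|)^{\lceil d/2\rceil}$ vectors. We know of no earlier decoder for arbitrary disjunct matrices whose running time is subexponential in $d$.

A separate line of research minimizes the number of tests over all matrices. Binary matrices with $O(d\log(n/d))$ rows can be decoded by linear programming \cite{BGIKS}. Bshouty and Mazzawi \cite{BM} proved that $O(d\log n/\log d)$ binary tests determine every $d$-sparse real vector; see \cite{FSSZ} for the threshold of random sign matrices and \cite{FGHM} for the related signature codes. We do not improve those counts. As in \cite{CCGH}, the matrix is given and only its disjunctness may be used.

\subsection*{Our contribution}

We assume $n\ge2d$ and count arithmetic operations and comparisons on real numbers at unit cost. Call a $q$-ary matrix {\it $d$-admissible} if it is additive $(1,2d-1)$-disjunct or additive $(q-1,d)$-disjunct. By (\ref{wD}), this includes every matrix covered by the theorem of \cite{CCGH}. It also includes every conventional $d$-disjunct matrix.

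\begin{thm}\label{main}
Let $A$ be a $d$-admissible $q$-ary matrix of size $t\times n$. Every $d$-sparse $x\in\real^n$ is determined by $Ax$ among the $d$-sparse vectors. It can be computed deterministically from $A$ and $Ax$ within either of the following bounds:
\begin{enumerate}
\item[(a)] $n^{O(q^2\log^2t\,\log(qt)\log n)}$ operations;
\item[(b)] $O(q\log(qt)\,t\,n^{\lfloor d/2\rfloor+1})$ operations.
\end{enumerate}
The implied constants are absolute.
\end{thm}

Part (a) is the main improvement. For fixed $q$ and $t\le n^{O(1)}$ it replaces $n^{d+1}$ by $n^{O(\log^4n)}$. In particular, when $d$ is a power of $n$, an exponential running time becomes quasi-polynomial. For fixed $q$ and the usual size $t=O(d^2\log n)$, bound (a) is smaller than (b) once $d$ exceeds a constant multiple of $\log n\,(\log\log n)^3$. For constant $d$, or for large $q$, the relevant bound is (b). Its exponent is about that of meet-in-the-middle, but it needs no finite set $D$. We do not obtain polynomial time for all admissible matrices. We obtain it when the disjunctness parameter is larger by a logarithmic factor and either $q$ is fixed or $w$ is as in \cite{CCGH} (Theorem~\ref{poly}).

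The proof of (a) has two steps. First, disjunctness forces every vector in the kernel of $A$ to be spread out. This yields a linear estimate of $x$ in which each item disturbs the others only slightly. Second, although the total disturbance may exceed the signal, it can be predicted from a small sample of the nonzero items, and the decoder tries all samples. The tools are borrowed. The first step uses randomized rounding of fractional covers \cite{Lo,RT} and a duality that appears in \cite{JN,NNW}. The second uses Maurey's sampling argument \cite{Pi}, with exhaustive search over samples as in \cite{AKK,LMM,Ba}.

Section 2 treats the one-sided case. Section 3 proves Theorem~\ref{main} and the polynomial bounds. Section 4 constructs matrices that show the limits of the hypotheses.

\section{The one-sided case}

We write $\supp(z)$ for the set of nonzero coordinates of $z$, $e_j$ for a unit vector, and $\one_T$ for the indicator vector of a set $T$. Throughout, $A$ is a $q$-ary $t\times n$ matrix and $v=Ax$. Clearly $\|Az\|_\infty\le q\|z\|_1$ for all $z$. The first lemma is a converse for sparse vectors.

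\begin{la}\label{stable}
If $A$ is additive $(1,K)$-disjunct and $z$ is $(K+1)$-sparse, then $\|z\|_\infty\le\|Az\|_\infty$. In particular, any $K+1$ or fewer columns are linearly independent.
\end{la}
\proof Choose $k$ with $|z_k|=\|z\|_\infty$ and let $J=\supp(z)\setminus\{k\}$. The entries of $A$ are integers, so some row has $a_{ik}\ge1+\sum_{j\in J}a_{ij}$. In this row,
$|(Az)_i|\ge|z_k|\,(a_{ik}-\sum_{j\in J}a_{ij})\ge|z_k|$.\qed

Our decoders find the support of $x$ one item at a time. The next lemma estimates the size of the largest status that has not yet been found. It is the reason why no knowledge of $D$ is needed. For $|T|\le K$, let $p_T$ be the vector supported in $T$ that minimizes $\|v-Ap_T\|_2$, and put
$$\rho_T=\|v-Ap_T\|_\infty .$$
Both are computed from the normal equations in $O(t(|T|+1)^2)$ operations.

\begin{la}\label{scale}
Let $A$ be additive $(1,K)$-disjunct and suppose that $|T\cup\supp(x)|\le K$. Then $\|x-p_T\|_\infty\le\rho_T$. If $\rho_T>0$, then some $k\notin T$ has $|x_k|\ge\rho_T/(qKt)$.
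\end{la}
\proof The first claim is Lemma~\ref{stable} for $x-p_T$. Let $x'$ agree with $x$ on $T$ and vanish elsewhere. The choice of $p_T$ gives
$$\rho_T\le\|v-Ap_T\|_2\le\|A(x-x')\|_2\le\sqrt t\,qK\|x-x'\|_\infty ,$$
which proves the second claim.\qed

For $w\ge1$ put
$$\gamma=\min\{1/w,\ 1-1/q\},\qquad \beta=1/(1-\gamma).$$
Then $\beta\le q$ always, and $\beta\le2$ if $w\ge2$. The estimate below is a weighted form of the minimum rule of the count-min sketch \cite{CM}.

\begin{la}\label{contract}
Let $A$ be additive $(w,K)$-disjunct with $w\ge1$. Let $z\ge0$ be $K$-sparse with $\|z\|_\infty\le M$. From $Az$ and $M$ one can compute, in $O(tn)$ operations, a vector $u$ with $0\le u\le z$ and $\|z-u\|_\infty\le\gamma M$.
\end{la}
\proof No column of $A$ is zero, so we may define
$$\theta_k=\min_{i:\,a_{ik}>0}\frac{(Az)_i}{a_{ik}},\qquad u_k=\max\{0,\ \theta_k-\gamma M\}.$$
Since $z\ge0$, we have $\theta_k\ge z_k$. Apply disjunctness to $k$ and $J=\supp(z)\setminus\{k\}$. In the resulting row, $\sum_{j\in J}a_{ij}$ is smaller than $a_{ik}/w$. Being an integer, it is also at most $a_{ik}-1\le(1-1/q)a_{ik}$. Hence it is at most $\gamma a_{ik}$, and $\theta_k\le z_k+\gamma M$. The two bounds on $\theta_k$ give $z_k-\gamma M\le u_k\le z_k$.\qed

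We state the one-sided result in a form that allows negative statuses inside a known set.

\begin{thm}\label{onesided}
Let $A$ be additive $(w,K)$-disjunct with $w\ge1$, and let $\ell=\lceil\beta\ln(3qKt)\rceil$. There is a procedure that takes $v=Ax$ and a set $U$ with $|U|\le K$, uses $O(K(K+\ell)tn)$ operations, and either gives up or returns a $K$-sparse solution of $Ay=v$. If $x_j\ge0$ for all $j\notin U$ and $|U\cup\supp(x)|\le K$, then it returns $x$.
\end{thm}
\proof Start with $T=U$ and repeat the following stage. If $\rho_T=0$, return $p_T$. Otherwise consider
$$z=x-p_T+\rho_T\one_T ,$$
whose image $Az$ is known. Carry out the computation of Lemma~\ref{contract} $\ell$ times, with $M=2\rho_T,\,2\gamma\rho_T,\,2\gamma^2\rho_T,\dots$, each time subtracting its output from the current vector. Let $u$ be the sum of the $\ell$ outputs. Add to $T$ one index $k\notin T$ with $u_k>0$. Give up if there is no such index or if $|T|$ would exceed $K$. There are at most $K+1$ stages, and each costs $O((K+\ell)tn)$.

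Now assume the two conditions on $x$, and put $S=U\cup\supp(x)$. Suppose that $U\subseteq T\subseteq S$ at the start of a stage. If $\rho_T=0$, then $p_T=x$ by Lemma~\ref{scale}. Otherwise that lemma shows that all entries of $z$ lie in $[0,2\rho_T]$, and $z$ is supported in $S$. Every application of Lemma~\ref{contract} is therefore valid, so
$$0\le u\le z,\qquad \|z-u\|_\infty\le2\gamma^\ell\rho_T\le 2e^{-\ell/\beta}\rho_T<\frac{\rho_T}{qKt}.$$
Outside $T$ we have $z=x$. By Lemma~\ref{scale}, some $k\notin T$ has $u_k>0$. Every such $k$ has $x_k\ge u_k>0$. Thus $T$ grows inside $S$ until the procedure returns $x$.\qed

Taking $U=\emptyset$ frees the one-sided result of \cite{CCGH} from its dependence on $D$.

\begin{cor}
Every $q$-ary additive $(1,d)$-disjunct matrix of size $t\times n$ identifies all nonnegative $d$-sparse real vectors, with $O(d(d+q\log(qdt))\,tn)$ decoding operations.
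\end{cor}

\section{The general case}

We begin with uniqueness, in a quantitative form that will let us compare candidate solutions.

\begin{la}\label{unique}
A $d$-admissible matrix $A$ is additive $(1,d)$-disjunct, and
$$\|z\|_\infty\le2qd\,\|Az\|_\infty\qquad\mbox{for every $2d$-sparse $z$.}$$
In particular, distinct $d$-sparse vectors have distinct outcomes, and $t\ge2d$.
\end{la}
\proof The first assertion holds because $2d-1\ge d$ and $q-1\ge1$. For an additive $(1,2d-1)$-disjunct matrix the inequality follows from Lemma~\ref{stable}.

Let $A$ be additive $(q-1,d)$-disjunct and put $\eta=\|Az\|_\infty$. After replacing $z$ by $-z$ if necessary, the set $N$ of negative coordinates has at most $d$ elements. If $z_k>0$, some row has $a_{ik}>(q-1)\sum_{j\in N}a_{ij}$. Since $a_{ik}\le q-1$, this row vanishes on $N$, and so $z_k\le\eta$. If $k\in N$, any row with $a_{ik}\ge1$ now gives $|z_k|\le\eta+(2d-1)(q-1)\eta\le2qd\eta$.\qed

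\noindent{\bf Proof of Theorem~\ref{main}(b).}\quad
Let $h=\lfloor d/2\rfloor$. One of $x$ and $-x$ has at most $h$ negative entries. Run the procedure of Theorem~\ref{onesided} with $K=d$, on both $v$ and $-v$, for every set $U$ of at most $h$ items. At least one run returns a vector. By Lemma~\ref{unique}, any vector returned for $v$ is $x$, and any vector returned for $-v$ is $-x$.

There are at most $2(h+1)n^h/h!$ runs. The quantity $d^2(h+1)/h!$ is bounded by an absolute constant, and $d\le t$. The total cost is therefore $O(\beta\log(qt)\,tn^{h+1})$, where $\beta\le q$.\qed

Part (a) rests on the next lemma. It turns disjunctness, which speaks about few columns at a time, into a statement about the whole kernel.

\begin{la}\label{spread}
Let $A$ be additive $(1,K)$-disjunct and put $\mu=11q\ln(4t)/K$. Then $\|z\|_\infty\le\mu\|z\|_1$ whenever $Az=0$.
\end{la}
\proof We may assume that $z_k=\|z\|_\infty=1$. Let $N$ be the set of negative coordinates, and write $f_j=-z_j\in(0,1]$ for $j\in N$. As $A$ is nonnegative and $Az=0$,
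\begin{equation}\label{cover}
a_{ik}\le\sum_{j\in N}f_ja_{ij}\qquad\mbox{for every row $i$.}
\end{equation}
We round this fractional cover of column $k$. Let $\alpha=8q\ln(4t)$. Form a random set $J$ by including each $j\in N$ independently with probability $\min\{1,\alpha f_j\}$. The set $H=\{j\in N:\alpha f_j\ge1\}$ is always included.

Fix a row $i$ and let $b=a_{ik}-\sum_{j\in H}a_{ij}$. If $b\le0$, then $\sum_{j\in J}a_{ij}\ge a_{ik}$ with certainty. Otherwise $b\ge1$. Put $X=\sum_{j\in J\setminus H}a_{ij}$. From (\ref{cover}) and $f_j\le1$ we get
$$\E X=\alpha\sum_{j\in N\setminus H}f_ja_{ij}\ge\alpha b\ge\max\{\alpha,2b\}.$$
The summands of $X$ are independent and lie in $[0,q]$, so the Chernoff bound gives
$$\Pr[X<b]\le\Pr[X\le\E X/2]\le\exp\left(-\frac{\E X}{8q}\right)\le\frac1{4t}.$$
Hence, with probability at least $3/4$, we have $\sum_{j\in J}a_{ij}\ge a_{ik}$ in all rows. In that event disjunctness forces $|J|>K$. It follows that $\frac34K\le\E|J|\le\alpha\|z\|_1$. This proves the lemma, because $4\alpha/(3K)\le\mu$.\qed

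The passage from such a kernel bound to a linear estimator is standard \cite{JN,NNW}.

\begin{la}\label{dual}
Under the assumptions of Lemma~\ref{spread}, there is an $n\times t$ matrix $B$ such that every entry of $F=BA-I$ has absolute value at most $\mu$. It can be computed from $A$ in time polynomial in $t$, $n$ and $\log q$.
\end{la}
\proof By linear programming duality, for each $k$,
$$\min_{b\in\real^t}\|A^{\mathsf T}b-e_k\|_\infty=\max\{z_k:\ Az=0,\ \|z\|_1\le1\}\le\mu .$$
Take a minimizer as row $k$ of $B$. This requires solving $n$ linear programs with integer coefficients of absolute value at most $q$.\qed

For a $d$-sparse vector $z$, the estimate $BAz=z+Fz$ has error at most $\mu d\|z\|_\infty$. With $K=d$ we have $\mu d=11q\ln(4t)$, so the estimate cannot be used as it stands. However, $\mu d$ is small enough for $Fz$ to be approximated from a short sample.

\begin{la}\label{halve}
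Let $A$ be additive $(1,d)$-disjunct, let $\mu$, $B$ and $F$ be as above with $K=d$, and put
$$s=\lceil32(\mu d)^2\ln(4n)\rceil .$$
Let $z$ be $d$-sparse with $\|z\|_\infty\le M$, where $M>0$. From $Az$ and $M$ one can generate a list of $(2n+1)^s$ vectors, at a cost of $O((t+s)n)$ operations each, that contains a vector $u$ with
$$\supp(u)\subseteq\supp(z),\qquad\|z-u\|_\infty\le M/2 .$$
\end{la}
\proof For each sequence $\sigma_1,\dots,\sigma_s$ of vectors from $\{0,\pm e_1,\dots,\pm e_n\}$, compute
$$g=\frac{dM}{s}\sum_{l=1}^s\sigma_l,\qquad \hat z=BAz-Fg=z+F(z-g).$$
List the vector $u$ obtained from $\hat z$ by replacing all entries of absolute value at most $M/4$ by zero.

To see that some sequence works, choose the $\sigma_l$ independently at random. Each equals $\operatorname{sgn}(z_j)e_j$ with probability $|z_j|/(dM)$, and equals $0$ with the remaining probability. This is possible because $\|z\|_1\le dM$. Then $\E g=z$, and each coordinate of $Fg$ is an average of $s$ independent variables in $[-\mu dM,\mu dM]$. Hoeffding's inequality gives, for each $k$,
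$$\Pr\bigl[\,|(F(z-g))_k|>M/4\,\bigr]\le2\exp\left(-\frac{s}{32(\mu d)^2}\right)\le\frac1{2n}.$$
So some sequence has $\|\hat z-z\|_\infty\le M/4$. Consider its vector $u$. If $z_k=0$, then $u_k=0$. If $u_k=0$, then $|z_k|\le M/2$. If $u_k\ne0$, then $|z_k-u_k|\le M/4$.\qed

Applying this lemma at every scale of $x$ would multiply the list sizes, and the number of scales is unbounded. We avoid this by letting the lists branch only until one more nonzero item can be certified. All branches are then discarded.

\medskip
\noindent{\bf Proof of Theorem~\ref{main}(a).}\quad
By Lemma~\ref{unique}, $A$ is additive $(1,d)$-disjunct. Compute $B$ and $F$ with $K=d$. Let $s$ be as in Lemma~\ref{halve}, and put $\ell=\lceil\log_2(5q^3d^3t)\rceil$ and $S=\supp(x)$. We maintain a set $T\subseteq S$, initially empty.

In each stage, compute $p=p_T$ and $\rho=\rho_T$. If $\rho=0$, then $p=x$ by Lemma~\ref{scale}, and we stop. Otherwise put $\delta=\rho/(qdt)$. The same lemma gives
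\begin{equation}\label{big}
\|x-p\|_\infty\le\rho,\qquad\max_{k\notin T}|x_k|\ge\delta .
\end{equation}
Build a tree of depth $\ell$ whose nodes are vectors and whose root is $p$. The children of a node $y$ at depth $i$ are the vectors $y+u$, where $u$ runs through the list that Lemma~\ref{halve} generates from the data $v-Ay$ and $M=2^{-i}\rho$.

Call a node $y$ at depth $i$ {\it good} if $\supp(y)\subseteq S$ and $\|x-y\|_\infty\le2^{-i}\rho$. The root is good. By Lemma~\ref{halve} applied to $z=x-y$, every good node of depth less than $\ell$ has a good child. Thus there is a good leaf $y^*$. It is $d$-sparse, and $\|v-Ay^*\|_\infty\le qd\,2^{-\ell}\rho$.

Among the $d$-sparse leaves, choose $y$ to minimize $\|v-Ay\|_\infty$. This leaf need not be good. Nevertheless, $x-y$ is $2d$-sparse, so Lemma~\ref{unique} gives
$$\|x-y\|_\infty\le2qd\,\|v-Ay\|_\infty\le2q^2d^2\,2^{-\ell}\rho<\delta/2 .$$
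Let $k\notin T$ maximize $|y_k|$. By (\ref{big}) we have $|y_k|>\delta/2$, and therefore $x_k\ne0$. Add $k$ to $T$, discard the tree, and begin the next stage.

At most $d$ trees are built, each with $(2n+1)^{s\ell}$ leaves. Since $2d\le t$,
$$s=O(q^2\log^2t\,\log n),\qquad\ell=O(\log(qt)).$$
All remaining factors are polynomial in $t$, $n$ and $q$, and are absorbed by the stated bound.\qed

Finally, a logarithmic surplus of disjunctness removes the search altogether.

\begin{thm}\label{poly}
Let $A$ be a $q$-ary additive $(w,K)$-disjunct matrix of size $t\times n$, with $w\ge1$.
\begin{enumerate}
\item[(i)] If $K>22qd\ln(4t)$, every $d$-sparse $x\in\real^n$ is the unique minimizer of $\|y\|_1$ subject to $Ay=Ax$.
\item[(ii)] Let $D$ be a known finite set containing both signs, and suppose that $w$ is at least the fraction in (\ref{wD}). If $K=d+\lceil d\ln(qdt)\rceil$, every $d$-sparse $x\in D^n$ can be decoded in $O(K(K+\beta\log(qKt))\,tn)$ operations.
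\end{enumerate}
\end{thm}
\proof (i) Let $S=\supp(x)$, and let $z\ne0$ satisfy $Az=0$. By Lemma~\ref{spread}, $\sum_{j\in S}|z_j|\le d\mu\|z\|_1<\|z\|_1/2$. Hence
$$\|x+z\|_1\ge\|x\|_1+\|z\|_1-2\sum_{j\in S}|z_j|>\|x\|_1 .$$

(ii) Write $c_+=\max D$ and $c_-=-\min D$, and let $c_0$ be the least positive element of $D$. Then $c_0w\ge c_++c_-$. Let $P$ and $N$ be the sets of positive and negative coordinates of $x$. The integers $b_i=\lceil\max\{v_i,0\}/c_+\rceil$ satisfy $b_i\le\sum_{j\in P}a_{ij}<qd$, and can be found by binary search. We cover these demands greedily, as in \cite{Lo}. Define
$$\Phi(U)=\sum_{i=1}^t\max\Bigl\{0,\ b_i-\sum_{j\in U}a_{ij}\Bigr\}.$$
Start with $U=\emptyset$ and repeatedly add the column that decreases $\Phi$ most. Since $\Phi(U\cup P)=0$, the decreases offered by the individual columns of $P\setminus U$ sum to at least $\Phi(U)$. Each step therefore multiplies $\Phi$ by at most $1-1/d$. As $\Phi$ is an integer and $\Phi(\emptyset)<qdt$, we reach $\Phi(U)=0$ with $|U|\le K-d$.

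We claim that $P\subseteq U$. Otherwise take $k\in P\setminus U$ and $J=U\cup N$. Some row $i$ has $a_{ik}>w\sigma$, where $\sigma=\sum_{j\in J}a_{ij}\ge b_i$. Then
$$v_i\ge c_0a_{ik}-c_-\sigma>(c_0w-c_-)\sigma\ge c_+b_i\ge v_i ,$$
a contradiction. Now apply Theorem~\ref{onesided} to $-x$ and $U$. Its cost dominates the total.\qed

\section{Constructions showing the limits of the hypotheses}

The value $w=1$ cannot be lowered. An identity matrix with one column repeated is additive $(w,K)$-disjunct for all $w<1$ and all $K$, but it cannot identify $1$-sparse vectors. The next two examples show that, for $d\ge2$, the numbers $2d-1$ and $d$ in the definition of admissibility cannot be lowered in general either.

\begin{example}\rm
Given $w\ge1$, choose an integer $M>w$ and let $q=M+1$. Take the matrix with $2d-1$ rows whose columns are $Me_1,\dots,Me_{2d-1}$ and the all-one vector $\one$. It is additive $(w,2d-2)$-disjunct. Indeed, row $j$ serves the column $Me_j$, and any $2d-2$ of these columns leave a row free for $\one$. However,
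$$\sum_{j\le d}Me_j=M\cdot\one-\sum_{j>d}Me_j ,$$
so two distinct $d$-sparse vectors have the same outcome.\qed
\end{example}

\begin{example}\rm
Split $2d$ items into two sets $P$ and $N$ of size $d$, and test every pair with one item in each set. The resulting binary matrix is $(d-1)$-disjunct, but $A\one_P=A\one_N$.\qed
\end{example}

The last example shows that the logarithm in Lemma~\ref{spread} and Theorem~\ref{poly}(i) is needed, even for binary matrices of polynomial size.

\begin{example}\label{ex3}\rm
Let $h\ge10$, $r=2^h$, $K=rh$ and $d=4r+1$, so that $K\ge2d$. Take disjoint sets of items $C$, $P$ and $N$ with $|C|=d$ and $|P|=|N|=2K$. Divide $N$ into $r$ groups of size $2h$. Use the following binary tests:
\begin{enumerate}
\item all pairs with one item in $P$ and one in $N$;
\item all sets $\{c\}\cup Y$, where $c\in C$ and $Y$ is an $h$-subset of one group.
\end{enumerate}
There are $t=4K^2+dr\binom{2h}{h}\le9r^4$ tests. Hence $t\le n^4$ and $d=O(K/\log t)$.

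This matrix is $K$-disjunct. Let $J$ be a set of at most $K$ items. An item of $P\cup N$ outside $J$ lies in a tested pair that avoids $J$. Some group contains at most $h$ items of $J$, so an item of $C$ outside $J$ lies in a test of the second kind that avoids $J$.

Let $z=\one_C+(\one_P-\one_N)/h$. Then $Az=0$, $\|z\|_\infty=1$ and $\|z\|_1=8r+1=O(K/\log t)$. The $d$-sparse vector $\one_C$ has the same outcome as $\one_C-z$. Their $\ell_1$ norms are $4r+1$ and $4r$, so $\ell_1$ minimization fails to recover $\one_C$.\qed
\end{example}

\subsection*{Concluding remarks}

The table compares the decoders for the general case. For readability it assumes that $q$ is fixed and $t\le n^{O(1)}$.

{\footnotesize
\begin{center}
\begin{tabular}{llll}
\hline
Result & Additive disjunctness & Statuses & Decoding \\
\hline
\cite[Theorem 3.2]{CCGH} & $(w_D,2d)$ & known finite $D$ & $O(|D|tn^{d+1})$ \\
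Theorem \ref{main}(a) & $(1,2d-1)$ or $(q-1,d)$ & all reals & $n^{O(\log^4n)}$ \\
Theorem \ref{main}(b) & $(1,2d-1)$ or $(q-1,d)$ & all reals & $O(tn^{\lfloor d/2\rfloor+1}\log t)$ \\
Theorem \ref{poly}(i) & $(1,K)$, $K>22qd\ln(4t)$ & all reals & one linear program \\
\hline
\end{tabular}
\end{center}}

Two questions remain. We do not know whether all admissible binary matrices can be decoded in polynomial time. We also do not know whether the factor $q^2$ in the exponent of Theorem~\ref{main}(a) can be replaced by a power of $\log q$. That would extend the quasi-polynomial bound to matrices in which $q$ is a power of $n$.

\begin{thebibliography}{99}

\bibitem{AKK}
S.~Arora, D.~Karger, and M.~Karpinski.
\newblock Polynomial time approximation schemes for dense instances of NP-hard problems.
\newblock {\em J. Comput. System Sci.}, 58, 1999.

\bibitem{Ba}
S.~Barman.
\newblock Approximating Nash equilibria and dense subgraphs via an approximate version of Carath\'eodory's theorem.
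\newblock {\em SIAM J. Comput.}, 47, 2018.

\bibitem{BGIKS}
R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss.
\newblock Combining geometry and combinatorics: a unified approach to sparse signal recovery.
\newblock arXiv:0804.4666, 2008.

\bibitem{BM}
N.~H. Bshouty and H.~Mazzawi.
\newblock On parity check $(0,1)$-matrix over $\mathbb{Z}_p$.
\newblock ECCC Report TR09-067, 2009; revised 2012.

\bibitem{CCGH}
F.-H. Chang, H.-B. Chen, J.-Y. Guo, and Y.-P. Huang.
\newblock Multi-group testing for items with real-valued status under standard arithmetic.
\newblock arXiv preprint, 2013.

\bibitem{CM}
G.~Cormode and S.~Muthukrishnan.
\newblock An improved data stream summary: the count-min sketch and its applications.
\newblock {\em J. Algorithms}, 55, 2005.

\bibitem{DE}
D.~L. Donoho and M.~Elad.
\newblock Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization.
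\newblock {\em Proc. Natl. Acad. Sci. USA}, 100, 2003.

\bibitem{FGHM}
J.~Fan, Y.~Gu, M.~Hachimori, and Y.~Miao.
\newblock Signature codes for weighted binary adder channel and multimedia fingerprinting.
\newblock arXiv:1905.10180, 2019.

\bibitem{FSSZ}
A.~Ferber, A.~Sah, M.~Sawhney, and Y.~Zhu.
\newblock Sparse recovery properties of discrete random matrices.
\newblock arXiv:2203.06115, 2022.

\bibitem{HS}
E.~Horowitz and S.~Sahni.
\newblock Computing partitions with applications to the knapsack problem.
\newblock {\em J. ACM}, 21, 1974.

\bibitem{JN}
A.~Juditsky and A.~Nemirovski.
\newblock On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization.
\newblock {\em Math. Program.}, 127, 2011.

\bibitem{KS}
W.~H. Kautz and R.~C. Singleton.
\newblock Nonrandom binary superimposed codes.
\newblock {\em IEEE Trans. Inform. Theory}, 10, 1964.

\bibitem{LMM}
R.~J. Lipton, E.~Markakis, and A.~Mehta.
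\newblock Playing large games using simple strategies.
\newblock In {\em Proc. 4th ACM Conference on Electronic Commerce}, 2003.

\bibitem{LV}
M.~Lotfi and M.~Vidyasagar.
\newblock A fast noniterative algorithm for compressive sensing using binary measurement matrices.
\newblock arXiv:1708.03608, 2017.

\bibitem{Lo}
L.~Lov\'asz.
\newblock On the ratio of optimal integral and fractional covers.
\newblock {\em Discrete Math.}, 13, 1975.

\bibitem{NNW}
J.~Nelson, H.~L. Nguyen, and D.~P. Woodruff.
\newblock On deterministic sketching and streaming for sparse recovery and norm estimation.
\newblock {\em Linear Algebra Appl.}, 441, 2014.

\bibitem{Pi}
G.~Pisier.
\newblock Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\newblock {\em S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{RT}
P.~Raghavan and C.~D. Thompson.
\newblock Randomized rounding: a technique for provably good algorithms and algorithmic proofs.
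\newblock {\em Combinatorica}, 7, 1987.

\end{thebibliography}
\end{document}
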